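# BLIND SIGNAL SEPARATION OF NONZERO-KURTOSIS MIXTURES: A SHORT PROOF OF LOCAL STABILITY FOR THE AVERAGED DOUGLAS–SUN UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the main stability theorem of Douglas and Sun for prewhitened blind signal separation. The sources are independent and standardized, with finite nonzero kurtoses, and the number of kurtoses of each sign is known. A separating solution of the averaged update is locally exponentially stable if its negative-kurtosis outputs come first, and it is unstable otherwise. The proof reads every eigenvalue from one exact factored equation and does not require symmetric sources. The same equation shows that the averaged update has no other stable equilibria.

## 1. INTRODUCTION

Blind signal separation (BSS) is the recovery of independent signals from unknown linear mixtures of them. Building on the ordered-rotation method of [2], Douglas and Sun [1] proposed an update for mixtures that contain both positive- and negative-kurtosis sources. Their main result [1, Theorem 4] is the local stability of its averaged ordinary differential equation (ODE) about a separating solution.

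Two styles of stability analysis are common for such rules:

- *matrix perturbation analyses*, which expand the whole update about a solution and sort the first-order terms into coupled pairs [3, 4], and
- *sequential analyses*, which treat one output at a time, as in principal component analysis [5, 6] and deflation-based BSS [7].

The proof in [1], which is the only earlier proof of the theorem known to us, is of the first kind. It assumes symmetric sources, expands two auxiliary matrix ODEs, extracts a family of $(2\times2)$ systems from each, and merges the resulting conditions. The recent analyses in [8, 9] concern other updates.

In this paper, we give a proof of the second kind. Its features are as follows:

1. It treats the combined update directly, with one calculation for both signs of kurtosis.
2. It needs no auxiliary stability theorems, matrix Taylor expansions, or coupled pairs. Of the $n^2$ eigenvalues, $n^2-n$ are found by substitution, and the rest are slopes of scalar polynomials.
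3. It uses neither source symmetry nor any result on the extrema of the kurtosis contrast.

The ingredients have precedents. The factored form of the single-output kurtosis flow on the unit sphere appears in [10]. Reading eigenvalues from such a form is standard in population dynamics [11], and the single-output sign condition appears in [12]. Our observation is that the deflation and self-stabilizing terms of [1] preserve this form, on and off the sphere, once the earlier outputs are separated.

The whole proof is in Section 3. Section 4 gives two extensions on which it does not depend.

## 2. REVIEW OF THE COMBINED UPDATE

Let $\mathbf s=[s_1\cdots s_n]^T$ have independent real entries with zero mean, unit variance, and finite fourth moments. Define

$$a_j=E\{s_j^4\}\ge1,\qquad \kappa_j=a_j-3. \tag{1}$$

We assume that $m$ of the kurtoses $\kappa_j$ are negative and the other $n-m$ are positive, where $0\le m\le n$. The prewhitened mixture and the output are

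$$\mathbf v=\mathbf\Gamma\mathbf s,\qquad \mathbf y=\mathbf W\mathbf v, \tag{2}$$

where $\mathbf\Gamma$ is orthogonal. The step sizes in $\mathbf D_\beta=\mathrm{diag}(\beta_1,\dots,\beta_n)$ satisfy

$$\beta_i<0\ \text{ for } i\le m,\qquad \beta_i>0\ \text{ for } i>m. \tag{3}$$

The averaged ODE of the combined update [1, (51)–(52)] is

$$\frac{d\mathbf W}{dt}=\mathbf D_\beta\Big\{\mathbf G\,E\{\mathbf f(\mathbf y)\mathbf v^T\}-\mathrm{tri}\big[E\{\mathbf y\mathbf f^T(\mathbf y)\}\big]\mathbf W\Big\}. \tag{4}$$

Here $f_i(y)=y^3$, and $\mathrm{tri}[\cdot]$ sets the entries above the diagonal to zero. With $\mathbf L=\mathrm{tri}[\mathbf W\mathbf W^T]$, the first $m$ rows of $\mathbf G$ are those of $\mathbf L^2$, and the remaining rows are those of $\mathbf I$. (The inequalities printed in [1, (16)] are reversed. The lower-triangular convention is the one used in the calculations, tables, and remarks of that paper.)

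A *separating solution* is a matrix $\mathbf W_*=\mathbf\Phi\mathbf J\mathbf\Gamma^T$, where $\mathbf\Phi$ is a permutation matrix and $\mathbf J$ is diagonal with entries $\pm1$. We call it *ordered* if its first $m$ outputs are the negative-kurtosis ones. These are the solutions meant in [1, Theorem 4], where the order is specified after (49)–(50) and enters the proof as condition (48).

Our only outside tool is Lyapunov's linearization theorem [13, Chap. 4]. An equilibrium of a $C^1$ autonomous ODE is locally exponentially stable if all eigenvalues of its Jacobian have negative real parts. It is unstable if some eigenvalue has a positive real part. This theorem applies to (4), whose right-hand side is polynomial in $\mathbf W$.

## 3. ANALYSIS

The first part of the following theorem is [1, Theorem 4]. The second part shows that the ordering is necessary.

**Theorem 1: Stability of (4) About a Separating Solution.** *Under the assumptions of Section 2, every separating solution $\mathbf W_*$ is an equilibrium of (4).*

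*1.1 If $\mathbf W_*$ is ordered, it is locally exponentially stable with respect to all perturbations in $\mathbb R^{n\times n}$.*

*1.2 Otherwise, it is unstable.*

**Proof:** Renumber the sources and change their signs so that $\mathbf W_*\mathbf v=\mathbf s$. Let $\mathbf C=\mathbf W\mathbf W_*^T$ have rows $\mathbf c_i^T$. Then $\mathbf y=\mathbf C\mathbf s$, $\mathbf L=\mathrm{tri}[\mathbf C\mathbf C^T]$, the point of interest is $\mathbf C=\mathbf I$, and (4) reads

$$\dot{\mathbf c}_i=\beta_i\sum_{j\le i}\Big[G_{ij}E\{y_j^3\mathbf s\}-E\{y_iy_j^3\}\,\mathbf c_j\Big]. \tag{5}$$

This equation involves only $\mathbf c_1,\dots,\mathbf c_i$, so the Jacobian is block triangular. To find its $i$th diagonal block, hold $\mathbf c_j$ at the coordinate vector $\mathbf e_j$ for each $j<i$, and write

$$\mathbf c_i=[x_1\cdots x_n]^T,\qquad r=\|\mathbf c_i\|^2,\qquad h=E\{y_i^4\}.$$

The first $i-1$ rows of $\mathbf L$ are now those of $\mathbf I$, and its $i$th row is $[x_1\cdots x_{i-1}\ \ r\ \ 0\cdots0]$. Hence $G_{ii}=\gamma$ and $G_{ij}=(1+\eta)x_j$ for $j<i$, where

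$$(\gamma,\eta)=(r^2,\,r)\ \text{ if } i\le m,\qquad (\gamma,\eta)=(1,\,-1)\ \text{ if } i>m. \tag{6}$$

For $j<i$ we have $y_j=s_j$, so the $j$th bracket in (5) equals $\eta a_jx_j\mathbf e_j$. For every $j$, the variable $y_i-x_js_j$ is independent of $s_j$, with zero mean and variance $r-x_j^2$. Therefore

$$E\{y_i^3s_j\}=a_jx_j^3+3x_j(r-x_j^2)=x_j(3r+\kappa_jx_j^2). \tag{7}$$

Thus (5) becomes, exactly,

$$\boxed{\ \dot x_j=x_j\cdot\beta_i\Big[\gamma\,(3r+\kappa_jx_j^2)-h+\eta\,a_j1_{j<i}\Big]\ } \tag{8}$$

where $1_{j<i}$ is one if $j<i$ and zero otherwise.

For $j\ne i$, the factor $x_j$ vanishes at $\mathbf e_i$. Row $j$ of the block is therefore zero off the diagonal, and its diagonal entry is the value of the other factor at $\mathbf e_i$. At that point $r=\gamma=1$, $h=a_i$, and $\beta_i\eta=-|\beta_i|$, so this entry is

$$\lambda_{ij}=-\beta_i\kappa_i-|\beta_i|\,a_j1_{j<i}. \tag{9}$$

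For $j=i$, restrict (8) to the axis $\mathbf c_i=x\mathbf e_i$, where it reads

$$\dot x=\beta_ia_ix^3(\gamma-x^2), \tag{10}$$

with $\gamma=x^4$ if $i\le m$ and $\gamma=1$ otherwise. At $x=1$, this polynomial vanishes with slope

$$\lambda_{ii}=-2|\beta_i|\,a_i. \tag{11}$$

It follows that $\mathbf C=\mathbf I$ is an equilibrium. Each block is diagonal apart from one row, so the eigenvalues of the Jacobian are the $n^2$ numbers $\lambda_{ij}$.

If $\mathbf W_*$ is ordered, then $\beta_i\kappa_i>0$ for all $i$, and every $\lambda_{ij}$ is negative. Otherwise $m<n$ and $\kappa_i>0$ for some $i\le m$, so that $\lambda_{in}=-\beta_i\kappa_i>0$. ∎

**Remark:** The values (9) and (11) agree with those obtained from [1, (37), (39), (46), (47)] for symmetric sources. Each has a direct meaning. In the $i$th block at an ordered solution, leakage from a later source decays at the rate $|\beta_i\kappa_i|$. Leakage from an earlier source $j$ decays faster by $|\beta_i|a_j$, and a scale error decays at the rate $2|\beta_i|a_i$.

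## 4. EXTENSIONS OF THE ANALYSIS

### 4.1. Ordered-Rotation Updates with General Nonlinearities

Theorems 1, 2, and 3 of [1] concern (4) with general $f_i$ and with $\mathbf G=\mathbf L^q$ for $q=1$, $0$, and $2$, respectively. Although we did not need them, their conditions follow from the same argument.

**Theorem 2: Eigenvalues for General Nonlinearities.** *Let each $f_i$ be $C^1$ with $|f_i'(y)|\le K(1+|y|^d)$ for some $K,d\ge0$. Let the sources be independent, with zero mean, unit variance, and finite absolute moments of order $d+2$. In (4), take $\mathbf G=\mathbf L^q$ with $q\in\{0,1,2\}$, and allow any real step sizes. Then every separating solution is an equilibrium. Denote its outputs by $s_i$, and replace (1) by*

$$a_i=E\{s_if_i(s_i)\},\qquad \kappa_i=a_i-E\{f_i'(s_i)\}.$$

*The eigenvalues of the Jacobian there are*

$$\lambda_{ii}=2(q-1)\beta_ia_i,\qquad \lambda_{ij}=-\beta_i\kappa_i+(q-1)\beta_ia_j1_{j<i}\quad(j\ne i). \tag{12}$$

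**Proof:** By dominated convergence, the vector field is $C^1$ and may be differentiated under the expectations. Holding the earlier rows fixed as before gives

$$\dot x_j=\beta_i\Big[r^qE\{f_i(y_i)s_j\}-x_jE\{y_if_i(y_i)\}+\eta\,a_jx_j1_{j<i}\Big], \tag{13}$$

where $\eta=-1,0,r$ for $q=0,1,2$. The right-hand side vanishes whenever $x_j=0$, because $y_i$ is then independent of $s_j$. For $j\ne i$, its only possibly nonzero partial derivative at $\mathbf e_i$ is therefore the one in $x_j$, which equals

$$\beta_i\big[E\{f_i'(s_i)\}-a_i+(q-1)a_j1_{j<i}\big]=\lambda_{ij}.$$

On the $i$th axis, (13) reads $\dot x=\beta_i(x^{2q}-x^2)E\{s_if_i(xs_i)\}$, which vanishes at $x=1$ with slope $\lambda_{ii}$. ∎

**Remark:** For $q=0$ and $q=2$, making (12) negative gives the conditions [1, (32)–(34)] and [1, (42)–(44)]. For $q=1$, we obtain the condition [1, (18)] and the $n$ zero eigenvalues that correspond to the marginal scale modes in [1, (26)].

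### 4.2. Absence of Other Stable Equilibria

To explain why the step sizes (3) select the right order, Douglas and Sun appeal to Kung's results on the extrema of the kurtosis contrast [14]. Equation (8) yields a corresponding statement about the ODE itself, which also covers non-orthogonal $\mathbf W$. It is an analogue of the absence of spurious extrema in deflation [7]. Ratios of squared coordinates, which we use in the last step, also appear in [10].

**Theorem 3: Stable Equilibria of (4).** *Under the assumptions of Section 2, every Lyapunov-stable equilibrium of (4) is an ordered separating solution.*

**Proof:** We use induction on the rows of $\mathbf C$. Suppose that, after the sources are relabeled, $\mathbf c_j=\mathbf e_j$ and $\beta_j\kappa_j>0$ for all $j<i$. Then $\mathbf c_i$ is a stable equilibrium of (8), and counting signs gives some $k\ge i$ with $\beta_i\kappa_k>0$. Write (8) as

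$$\dot x_j=x_j(\phi_j-\psi),\qquad \phi_j=\beta_i(\gamma\kappa_jx_j^2+\eta a_j1_{j<i}),\qquad \psi=\beta_i(h-3\gamma r). \tag{14}$$

The $k$th axis is invariant and obeys (10) with $a_k$ in place of $a_i$, so $\dot x>0$ on it for $0<x<1$. The origin is thus unstable, and $r,h>0$.

Next, $\psi\ge0$. Indeed, if $x_k\ne0$, then $\psi=\phi_k>0$. If $x_k=0$, then $-\psi$ is an eigenvalue of the Jacobian and cannot be positive.

Now multiply (8) by $x_j$ and sum over $j$. Using (7) and the identity $\gamma-r=\eta(r-1)$, we find at the equilibrium that

$$h(1-r)=\sum_{j<i}a_jx_j^2. \tag{15}$$

In particular, $r\le1$. Suppose that $x_j\ne0$ for some $j<i$, so that $\phi_j=\psi\ge0$. There are two cases.

- If $i>m$, then $\kappa_jx_j^2\ge a_j$. This is impossible, since $\kappa_jx_j^2<a_jx_j^2\le a_j$.
- If $i\le m$, then $h\le3r^3$ and $-\kappa_jrx_j^2\ge a_j\ge1$. Since $-\kappa_j\le2$, we get $x_j^2\ge1/2$. Then (15) gives $1/2\le3r^3(1-r)\le81/256$, which is false.

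Hence $x_j=0$ for all $j<i$, and $r=1$ by (15). Every nonzero $x_j$ now satisfies $\beta_i\kappa_jx_j^2=\psi\ge0$, so $\beta_i\kappa_j>0$ and $\psi>0$.

Finally, suppose that two coordinates $x_j$ and $x_l$ are nonzero. The ratio $\rho=\kappa_jx_j^2/(\kappa_lx_l^2)=\phi_j/\phi_l$ equals one at the equilibrium, and nearby it obeys

$$\dot\rho=2\phi_l\,\rho\,(\rho-1). \tag{16}$$

On a small fixed neighborhood, $\rho$ is bounded and $\phi_l$ exceeds a positive constant. Every trajectory that starts there with $\rho>1$ must therefore leave it, contradicting stability. Thus $\mathbf c_i=\pm\mathbf e_j$ for some $j\ge i$ with $\beta_i\kappa_j>0$, which completes the induction. ∎

## 5. CONCLUSIONS

We have derived the Douglas–Sun stability theorem from a single factored equation for one row of the separation matrix. For exactly prewhitened mixtures of independent sources with finite nonzero kurtoses and known sign counts, the stable equilibria of the averaged ODE are precisely the ordered separating solutions. Like the original theorem, these results concern the averaged ODE. They do not assert convergence from arbitrary initial conditions or convergence of the stochastic recursion.

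## 6. REFERENCES

[1] S.C. Douglas and X. Sun, "Blind signal separation of arbitrary mixtures: Adaptive algorithms and stability analyses," Dept. of Electrical Engineering, Southern Methodist University, Dallas, TX.

[2] S.C. Douglas and S.-Y. Kung, "An ordered-rotation KuicNet algorithm for separating arbitrarily-distributed sources," *Proc. Int. Workshop Indep. Compon. Anal. Signal Separation*, Aussois, France, pp. 81–86, Jan. 1999.

[3] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, Dec. 1996.

[4] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[5] T.D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

[6] K. Hornik and C.-M. Kuan, "Convergence analysis of local feature extraction algorithms," *Neural Networks*, vol. 5, pp. 229–240, 1992.

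[7] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Processing*, vol. 45, pp. 59–83, July 1995.

[8] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, Aug. 2026.

[9] E.İ. Genç, S. Demir, and Z. Doğan, "Learnability and competition in high-dimensional multi-component ICA," arXiv:2605.08552, May 2026.

[10] C.J. Li, Z. Wang, and H. Liu, "Online ICA: Understanding global dynamics of nonconvex optimization via diffusion processes," *Adv. Neural Inform. Proc. Sys. 29*, 2016; arXiv:1808.09642.

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge, UK: Cambridge Univ. Press, 1998).

[12] A. Hyvärinen and E. Oja, "Independent component analysis by general nonlinear Hebbian-like learning rules," *Signal Processing*, vol. 64, pp. 301–313, Feb. 1998.

[13] H.K. Khalil, *Nonlinear Systems*, 3rd ed. (Upper Saddle River, NJ: Prentice Hall, 2002).

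[14] S.-Y. Kung, "Independent component analysis in hybrid mixture: KuicNet learning algorithm and numerical analysis," *Proc. Int. Symp. Multimedia Inform. Processing*, Taipei, Taiwan, pp. 368–381, Dec. 1997.
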